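# Replica Placement on Bounded Degree DAGs: Under ETH, Constant Factors End at Tree-width log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora et al. gave an $O(d+t)$-approximation for replica placement on DAGs of degree $d$ and tree-width $t$, and on trees of such DAGs. We study how far the dependence on $t$ can be reduced. For bounded degree, we show that a constant factor is achievable in polynomial time up to tree-width $O(\log\log n)$. Under the Exponential Time Hypothesis (ETH), it is not achievable for tree-width $\omega(\log\log n)$, even with degree three and no capacities. Above this threshold and up to $t=(\log n)^{1/5}$, the best polynomial time ratio for any fixed $d\ge3$ is $(2\pm o(1))\log_2(t/\log\log n)$ under ETH. We also show that, without capacities, ratio $4+\varepsilon$ is achievable in time $f(t)\,n^{O(1)}$, while ratio $4-\varepsilon$ is not unless FPT = W[1].

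**Keywords and phrases** Hardness of Approximation, Tree-width, Parameterized Approximation

## 1 Introduction

Replica placement asks for the fewest copies of a database that can serve all the clients of a network, subject to limits on load and distance. Arora et al. [2] showed that small tree-width makes the problem approximable on directed acyclic graphs. Their ratio is linear in the tree-width, so it is constant only for constant tree-width. The goal of this paper is to find the tree-width at which constant factors cease to be possible.

**Replica Placement Problem.** We are given an $n$-node DAG with nonnegative edge lengths and an integer capacity $W$. The nodes without in-edges are the *clients*. Client $a$ has a positive integer request $r(a)\le W$ and a distance limit $d_{\max}(a)$. A solution opens replicas on some nodes and assigns each client wholly to one replica that it reaches within its limit, possibly on its own node. No replica may receive a total request above $W$. The number of replicas is to be minimized, and OPT denotes the minimum. An instance is *uncapacitated* if $W\ge\sum_a r(a)$.

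**Prior Work.** Arora et al. [2] obtained ratio $2(d+t+2)$ on rooted DAGs of degree $d$ and tree-width $t$ (BDBT-DAGs), and ratio $O(d+t)$ on trees of such DAGs (TBDBT-DAGs). Aggarwal et al. [1] obtained $O(t)$ on undirected graphs of any degree, with distances counted in hops. Given a tree-decomposition, these algorithms run in polynomial time with an exponent independent of $t$.

The lower bounds recorded in [1, 2] come from packing problems and from set cover. The former rule out ratios below $3/2$ on trees [5], but do not grow with $t$. Set cover is hard in terms of the number of sets [17] and in the parameterized setting [10, 16]. However, its direct encoding can have tree-width as large as the smaller of the numbers of sets and elements, and set cover is easy when either number is $O(\log n)$. This route therefore says nothing about tree-width below $\log n$.

For the related $(k,r)$-center problem, Katsikarelis, Lampis and Paschos [13] showed that exact solution is W[1]-hard parameterized by tree-width. They also gave a parameterized scheme that exceeds the radius by a factor $1+\varepsilon$. Here the distance limits are strict. Foucaud et al. [8] proved lower bounds doubly exponential in the tree-width for solving certain problems in NP exactly. We obtain such a bound for constant factor approximation.

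**Our Results.** Logarithms are to base 2, and $\varepsilon>0$ is any constant. Our lower bounds hold for uncapacitated instances on rooted DAGs of degree three. The main one is the following.

- Assume ETH. Let $\tau(n)\le\log n$ satisfy $\tau(n)/\log\log n\to\infty$. No polynomial time algorithm has ratio $(2-\varepsilon)\log(\tau(n)/\log\log n)$ on DAGs of tree-width at most $\tau(n)$ (Theorem 8).

An algorithm shows that both the threshold and the leading constant are correct for bounded degree.

- On TBDBT-DAGs with $t\le(\log n)^{1/5}$, ratio $2\max\{0,\log(t/\log\log n)\}+d+O(1)$ is achievable in polynomial time (Corollary 16).

We also consider running times of the form $f(t)\,n^{O(1)}$.

- On TBDBT-DAGs, ratio $d+10$ is achievable with $f(t)=2^{2^{O(t)}}$. Under ETH, no constant ratio is achievable with $f(t)=2^{2^{o(t)}}$ (Corollary 16).
- On uncapacitated instances, ratio $4+\varepsilon$ is achievable with $f(t)=2^{2^{O(t)}}$ (Theorem 15). Unless FPT = W[1], ratio $4-\varepsilon$ is not achievable for any computable $f$ (Theorem 7).

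**Discussion.** Each node of a separator ranks the replicas behind it by distance, and a client passing through that node reaches a prefix of the ranking. So tree-width $t$ provides about $t$ linear orders. Spencer [18] showed that roughly $2^s\log\log n$ orders suffice to put any element ahead of any $s$ others, and Kierstead [14] showed that about this many are needed for small $s$. This is the source of the quantity $\log(t/\log\log n)$. Our algorithm uses a covering form of the latter fact, in the spirit of the box theorem of Bárány and Lehel [3].

To turn orders into hardness, we construct constraints that cannot be met by offering short lists of values. List satisfiability is studied in [4, 11]. Our constraints use vector-valued polynomial encodings, as in [9, 15], and single out a member of a list by its value at one point, as in [19]. The leading factor 2 comes from nesting three copies of the construction.

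We do not determine the best dependence on $d$, or the best ratio for tree-width above $(\log n)^{1/5}$.

## 2 Preliminaries

**Attachable Nodes.** Let $\mathtt{Att}(a)=\{u:\mathrm{dist}(a,u)\le d_{\max}(a)\}$. This set contains every shortest path from $a$ to one of its members, so it is connected when directions are ignored. A client node is attachable only to that client. A *hitting set* of a family is a set that meets all its members. Solving an uncapacitated instance amounts to finding a smallest hitting set of the sets $\mathtt{Att}(a)$.

**DAGs of interest.** Degree and tree-width refer to the underlying undirected graph, and we assume $t\ge1$. As in [2], the bags of a tree-decomposition are called *pieces*. A DAG is *rooted* if some node is reachable from all nodes.

▶ **Definition 1** (TBDBT-DAG [2]). A TBDBT-DAG consists of disjoint rooted DAGs of degree at most $d$, called *components*, arranged in a rooted tree. The root of each component other than the top one has a *link edge* to a node of its parent component. A BDBT-DAG has a single component. ◀

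We call an instance *plain* if its DAG is rooted and has degree at most three, its lengths are positive integers, all requests are 1, and $W$ is the number of clients.

**Complexity Assumptions.** In Multicolored Clique, we are given a graph with parts $V_1,\dots,V_k$ and ask for a clique with one vertex in each part. The problem is W[1]-hard with parameter $k$. By the sparsification lemma [12], ETH implies that for some $\delta_0>0$, 3-SAT with $\nu$ clauses cannot be solved in time $O(2^{\delta_0\nu})$.

## 3 Lower Bounds for BDBT-DAGs via List Tests

The reduction has three stages. The first turns Multicolored Clique into a hitting set problem with a gap of about $s+1$. The second doubles the gap. The third realizes the resulting set system by distances in a DAG of small tree-width.

▶ **Definition 2** (List test). Let $Z$ be a set of $K$ *points* and $\Sigma$ a set of $N>s$ *symbols*. A *list test* $C$ has a nonempty domain in $Z$ and gives each point $z$ of its domain a list $C(z)\subseteq\Sigma$ of size at most $s$. It defines the nonempty set
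$$[C]=\{(z,\sigma): z\in\operatorname{dom}C,\ \sigma\notin C(z)\}.$$
For $X\subseteq Z\times\Sigma$, we write $X(z)=\{\sigma:(z,\sigma)\in X\}$. ◀

### 3.1 From Cliques to List Tests

Fix a Multicolored Clique instance with $k\ge2$ parts, each of size at most $M$, where $M\ge2$. Fix an integer $s\ge1$, a rational $0<\eta\le1/(s+1)$, and one of the two choices
$$(e,\Delta)=(k,1)\qquad\text{or}\qquad(e,\Delta)=(2,\,2\lceil\sqrt k\rceil).$$
Let $m=s^2\Delta+1$, and let $q$ be the least prime above $2km/\eta$. Put $Z=\mathbb F_q^e$ and $\Sigma=\mathbb F_q^D$, where $D\ge1$ is least with $q^D\ge M$. Then $K=q^e$ and $s<N\le qM$. Identify each $V_i$ with a subset of $\Sigma$.

▶ **Lemma 3.** *In time $(KM)^{O(s^4\Delta)}$ we can construct a nonempty family $\mathcal C$ of list tests with the following properties.*

1. *If there is a multicolored clique, then for some $f:Z\to\Sigma$ the set $\{(z,f(z)):z\in Z\}$ meets $[C]$ for all $C\in\mathcal C$.*
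2. *If there is none, and $X$ meets $[C]$ for all $C\in\mathcal C$, then at most $\eta K$ points have $|X(z)|\le s$.*

**Proof.** By a *polynomial* we mean a map into $\Sigma$ whose $D$ coordinates have total degree at most $\Delta$. Two distinct polynomials on a line agree in at most $\Delta$ points.

Choose distinct points $p_1,\dots,p_k\in Z$ at which polynomials can take arbitrary prescribed values. The unit vectors work for the first choice of $(e,\Delta)$. Points of a $\lceil\sqrt k\rceil\times\lceil\sqrt k\rceil$ grid work for the second.

A *candidate* consists of:

- a point $z_0$, and a set $I\subseteq[k]$ with $|I|\le2s$ and $p_i\ne z_0$ for $i\in I$;
- for each $i\in I$, a set $P_i$ of $m$ points on the line $\ell_i$ through $z_0$ and $p_i$;
- a list test $C$ with domain $\{z_0\}\cup\bigcup_{i\in I}P_i$.

A *witness* for the candidate is a symbol $\sigma\in C(z_0)$ together with a polynomial $g_i$ on $\ell_i$ for each $i\in I$. We require that $g_i(z_0)=\sigma$, that $g_i(z)\in C(z)$ for $z\in P_i$, and that the values $g_i(p_i)$ lie in their parts $V_i$ and are pairwise adjacent.

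Let $\mathcal C$ consist of the tests of the candidates that have no witness. It is nonempty, since we may take $I=\emptyset$ and $C(z_0)=\emptyset$. There are $(KN)^{O(s^2m)}$ candidates. As $m>\Delta$, we can search for a witness by trying all choices of values from the lists. This gives the running time.

For the first property, let $f$ be a polynomial whose value at $p_i$ is the clique vertex in $V_i$. If $f(z)\in C(z)$ throughout the domain of a candidate, then $f(z_0)$ and the restrictions of $f$ form a witness.

For the second property, call $z$ *small* if $|X(z)|\le s$, and suppose that more than $\eta K$ points are small. For each $i$ and each line $\ell$ through $p_i$, we discard $p_i$ and fewer than $m$ other points, as follows.

- If $\ell$ has fewer than $m$ small points, discard them.
- Otherwise, fix a set $P_{i,\ell}$ of $m$ small points on $\ell$. Let $\mathcal G_{i,\ell}$ be the set of polynomials $g$ on $\ell$ with $g(z)\in X(z)$ for all $z\in P_{i,\ell}$. Discard the points at which two members of $\mathcal G_{i,\ell}$ agree.

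In the second case $|\mathcal G_{i,\ell}|\le s$. Indeed, $\binom{s+1}2\Delta<m$, so $s+1$ members would take distinct values at some small point. Hence this case also discards fewer than $m$ points.

A point lies on $(K-1)/(q-1)\le2K/q$ lines, so at most $2kmK/q<\eta K$ points are discarded. Choose a small point $z_0$ that survives, and let $\ell_i$ join it to $p_i$. The second case applies to every pair $(i,\ell_i)$. Thus, for each $\sigma\in X(z_0)$ and each $i$, at most one polynomial $g_{i,\sigma}\in\mathcal G_{i,\ell_i}$ has value $\sigma$ at $z_0$.

There is no multicolored clique. So for each $\sigma\in X(z_0)$, some $g_{i,\sigma}$ does not exist, or some $g_{i,\sigma}(p_i)$ lies outside $V_i$, or two of these values are nonadjacent. Let $I_\sigma$ consist of the one or two indices involved.

Consider the candidate with $I=\bigcup_\sigma I_\sigma$, $P_i=P_{i,\ell_i}$ and $C(z)=X(z)$ on its domain. A witness with symbol $\sigma$ would have $g_i=g_{i,\sigma}$ for all $i\in I_\sigma$, which is impossible. So $C\in\mathcal C$. But $X$ misses $[C]$, a contradiction. ◀

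### 3.2 Doubling the Gap by Nesting

Fix a linear order $<$ on $\Sigma$. Let $F_r=(Z\times\Sigma)^r$, and call its elements *words*. The *address* of the word $(z_1,\sigma_1)\cdots(z_r,\sigma_r)$ is $(z_1,\dots,z_r)$, and its *first symbol* is $\sigma_1$. For $C\in\mathcal C$ and $w\in Z^{r-1}$, define the *basic set*
$$B(C,w)=\{(z,\sigma)\varphi:\ (z,\sigma)\in[C],\ \varphi\in F_{r-1}\text{ has address }w\}.$$
Let $\mathcal B_r$ be the family of these sets.

Put $\mathcal H_1=\mathcal B_1$. For $r=2,3$, the family $\mathcal H_r$ consists of $\mathcal B_r$ and the sets
$$\{(z,\sigma')\varphi:\sigma'<\sigma,\ \varphi\in B\}\ \cup\ \{(z,\sigma)\varphi:\varphi\in H\}\ \cup\ \{(z,\sigma')\varphi:\sigma'>\sigma,\ \varphi\in B'\}\tag{1}$$
for all $(z,\sigma)\in Z\times\Sigma$, $H\in\mathcal H_{r-1}$ and $B,B'\in\mathcal B_{r-1}$.

▶ **Lemma 4.** *If there is a multicolored clique, then $\mathcal H_3$ has a hitting set of size $K^3$. Otherwise, every hitting set has size at least $(s+1)(2-3\eta)K^3$.*

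**Proof.** Suppose there is a clique, and take $f$ from Lemma 3. The $K^r$ words whose letters all have the form $(z,f(z))$ hit $\mathcal B_r$. By induction on $r$, they also meet each set (1), in the first, second or third term according as $f(z)<\sigma$, $f(z)=\sigma$ or $f(z)>\sigma$.

Now suppose there is no clique. Put $\theta=(s+1)\eta\le1$ and $b=s+1-\theta$. For $X\subseteq F_r$ and $w\in Z^{r-1}$, let $X^w$ be the set of letters $(z,\sigma)$ such that $(z,\sigma)\varphi\in X$ for some $\varphi$ with address $w$. Lemma 3 gives the following.

(∗) If $X$ hits $\mathcal B_r$, then for each $w$ at most $\eta K$ points have $|X^w(z)|\le s$. In particular, $|X|\ge bK^r$.

Let $c_rK^r$ be the least size of a hitting set of $\mathcal H_r$. Then $c_1\ge b$. We claim that, for $r=2,3$,
$$c_r\ge\min\{2b,\ c_{r-1}+s\}-\theta.\tag{2}$$

Let $X$ hit $\mathcal H_r$, and fix $z$. Put $X_\sigma=\{\varphi:(z,\sigma)\varphi\in X\}$ and $n_z=\sum_\sigma|X_\sigma|$. Let $\beta_z$ be the fraction of addresses $w$ with $|X^w(z)|\le s$.

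*Case 1: some $X_\sigma$ hits $\mathcal H_{r-1}$.* Then $|X_\sigma|\ge c_{r-1}K^{r-1}$. Each $w$ with $|X^w(z)|>s$ contributes at least $s$ words with address $w$ to the other sets $X_{\sigma'}$. So $n_z\ge(c_{r-1}+s-s\beta_z)K^{r-1}$.

*Case 2: no $X_\sigma$ hits $\mathcal H_{r-1}$.* For every $\sigma$, one of $\bigcup_{\sigma'<\sigma}X_{\sigma'}$ and $\bigcup_{\sigma'>\sigma}X_{\sigma'}$ must hit $\mathcal B_{r-1}$, since otherwise $X$ misses a set (1). Take the largest $\sigma$ for which the former union fails to do so. It exists because that union is empty for the least symbol.

Then $\bigcup_{\sigma'>\sigma}X_{\sigma'}$ hits $\mathcal B_{r-1}$, so $\sigma$ has a successor. By maximality, $\bigcup_{\sigma'\le\sigma}X_{\sigma'}$ hits $\mathcal B_{r-1}$ too. Thus (∗) gives $n_z\ge2bK^{r-1}$.

By (∗), the average of $\beta_z$ is at most $\eta$. Summing over $z$ proves (2). Applying (2) twice gives $c_2\ge2s+1-2\theta$ and
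$$c_3\ge\min\{2s+2-2\theta,\ 3s+1-2\theta\}-\theta=2s+2-3\theta.\qquad ◀$$

### 3.3 Constructing the DAG

The following lemma is from Spencer's paper [18]. We include the proof because we need an efficient construction.

▶ **Lemma 5.** *In time $N^{O(s)}$ we can construct a family $\Pi$ of linear orders on $\Sigma$ such that, whenever $|L|\le s$ and $\sigma\notin L$, some order puts $\sigma$ before all of $L$. We have $|\Pi|=2$ if $s=1$, and $|\Pi|\le1+s2^s\ln(2\lceil\log N\rceil)$ in general.*

**Proof.** For $s=1$, take an order and its reverse. In general, write the symbols as strings of $l=\lceil\log N\rceil$ bits. A mask $\mu\in\{0,1\}^l$ orders them lexicographically by $\sigma\oplus\mu$. Then $\sigma$ precedes $\sigma'$ exactly when $\mu$ agrees with $\sigma$ at the first position where $\sigma$ and $\sigma'$ differ.

It therefore suffices that every assignment of bits to between 1 and $s$ positions is matched by a chosen mask. There are at most $(2l)^s$ such assignments, and each is matched by at least a $2^{-s}$ fraction of all masks. Choosing masks greedily gives the bound. ◀

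▶ **Lemma 6.** *In time $(KM)^{O(s^4\Delta)}$ we can construct a plain instance whose optimum is the least size of a hitting set of $\mathcal H_3$, together with a path decomposition of width at most $40K^3|\Pi|$. The instance can be padded to any larger number $n$ of nodes in time polynomial in $n$.*

**Proof.** For a nonempty word $\psi$, let $\psi^+$ and $\psi^-$ be obtained by replacing its last symbol with the next and the previous symbol under $<$, when these exist.

Unrolling (1), we can give each $H\in\mathcal H_3$ a *home* word of length at most 2 and write $H$ as a union of nonempty *parts*. Each part is specified by a prefix $\psi$ of the home and a set $B\in\mathcal B_{3-|\psi|}$. It has one of the three forms
$$\psi B,\qquad \psi^+B\cup\psi^{++}B\cup\cdots,\qquad \psi^-B\cup\psi^{--}B\cup\cdots.$$

*The graph.* We first allow large degrees and zero lengths. There is a *facility* node for each word of $F_3$, a client with limit $N$ for each $H\in\mathcal H_3$, and a root. Every facility has an edge of length $N+1$ to the root.

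For each word $\psi$ of length at most 2, each $\alpha\in Z^{3-|\psi|}$ and each $\pi\in\Pi$, add the following *hubs*.

- The hub $h(\psi,\alpha,\pi)$ has an edge to each facility $\psi\varphi$ such that $\varphi$ has address $\alpha$. The length of this edge is the rank in $\pi$, from 1 to $N$, of the first symbol of $\varphi$.
- If $\psi^+$ exists, the hub $h^+(\psi,\alpha,\pi)$ has zero-length edges to $h(\psi^+,\alpha,\pi)$ and, if it exists, to $h^+(\psi^+,\alpha,\pi)$. The hub $h^-(\psi,\alpha,\pi)$ is defined symmetrically.

Consider a part of $H$ specified by $\psi$ and $B(C,w)$. For each $z\in\operatorname{dom}C$ and $\pi\in\Pi$, let $j$ be the number of symbols that precede all of $C(z)$ in $\pi$. If $j\ge1$, give the client $H$ an edge of length $N-j$. The edge leads to the hub $h$, $h^+$ or $h^-$ with index $(\psi,(z,w),\pi)$, according to the form of the part. The resulting graph is acyclic.

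*The optimum.* Through such an edge, the client reaches within its limit exactly those facilities behind the hub whose rank is at most $j$. By Lemma 5, as $\pi$ varies, the symbols of rank at most $j$ make up $\Sigma\setminus C(z)$. So the facilities attachable to $H$ are precisely the members of $H$.

No other node is more useful than a facility. Every hub has a facility at distance 1, and any client that reaches a hub does so within distance $N-1$. A replica on a client can be moved to any member of its set. The root is attachable to no client. Hence the optimum is as claimed.

Delete the nodes that no client can reach. The nodes without in-edges are now exactly the clients, and every node reaches the root.

*The width.* List the words $\varphi\in F_3$ lexicographically. The piece for $\varphi$ contains the facility $\varphi$, the root, and all hubs whose word is $\psi$ or $\psi^+$ for some prefix $\psi$ of $\varphi$. A hub with word $\psi$ appears in the pieces of the words extending $\psi^-$ or $\psi$, and these are consecutive.

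For each client, duplicate the piece of a word extending its home and add the client to the copy. This is a path decomposition. A piece contains hubs for at most five words, so it has at most $15K^3|\Pi|+3$ nodes.

*The degree.* Assign each edge to a piece containing both its ends, and sort the edges by their pieces. Replace each node $v$ by a directed path of zero-length edges, with one node for each edge at $v$. The nodes for in-edges come first, in increasing order, followed by those for out-edges in decreasing order. Each old edge now joins the two nodes made for it.

The new DAG is rooted and has degree at most three, and each client is the first node of its path. The distance from a client to the last node of $v$'s path equals its old distance to $v$, and no other node of that path is closer. So the optimum is unchanged.

To obtain a path decomposition, sweep through the sorted edges. For each $v$ in the current piece, keep the nodes made for its latest in-edge and its latest out-edge. When an edge is processed, add its two nodes and then drop the nodes that they supersede. This covers every adjacency. In particular, the two halves of $v$'s path are joined at the nodes of its last in-edge and last out-edge, which are kept together. The width is at most $30K^3|\Pi|+7$.

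Finally, pad to $n$ nodes with a path leaving the root. Replace each length $x$ by $nx+1$ and the limit by $nN+n-1$. Paths have fewer than $n$ edges, so attachability is unchanged. ◀

### 3.4 BDBT-DAGs: Hardness of Approximation

We now combine the three stages, once for each choice of $(e,\Delta)$.

▶ **Theorem 7.** *Unless FPT = W[1], there is no constant $\varepsilon>0$ and computable $f$ for which ratio $4-\varepsilon$ is achievable on plain instances in time $f(t)\,n^{O(1)}$.*

**Proof.** Take $s=1$, $(e,\Delta)=(k,1)$ and a rational $\eta\le\min\{1/2,\varepsilon/7\}$. Then $K$ is a computable function of $k$. The reduction takes time $(KM)^{O(1)}$ and produces tree-width at most $80K^3$. By Lemmas 4 and 6, the optimum is at most $K^3$ if there is a clique. Otherwise it is at least $(4-6\eta)K^3>(4-\varepsilon)K^3$. ◀

▶ **Theorem 8.** *Assume ETH. Let $0<\varepsilon<1$, and let $\tau(n)\le\log n$ satisfy $\tau(n)/\log\log n\to\infty$. No polynomial time algorithm achieves, for all large $n$, ratio $(2-\varepsilon)\log(\tau(n)/\log\log n)$ on $n$-node plain instances of tree-width at most $\tau(n)$. This holds even if a path decomposition of width at most $\tau(n)$ is supplied.*

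**Proof.** Suppose such an algorithm exists. Fix a small constant $\delta>0$ and then a large integer $\lambda$. Given a 3-CNF formula with $\nu$ clauses, where $\nu$ is large, put $n=2^{\lfloor\delta\nu\rfloor}$. We do the following for every integer $1\le s\le\log\nu$.

Let $k=(\lambda s^4)^2$, and split the clauses into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $V_i$ be the set of satisfying assignments to the variables of group $i$, and join consistent assignments. A multicolored clique exists exactly when the formula is satisfiable, and we may take $M=2^{3\lceil\nu/k\rceil}$.

Apply the reduction with $(e,\Delta)=(2,2\lambda s^4)$ and $\eta=1/(3s+3)$. Then $K=(2\lambda s)^{O(1)}$. The logarithm of the construction time is
$$O\big(s^4\Delta\,(\log K+\nu/k+1)\big)=O(\nu/\lambda)+(\log\nu)^{O(1)}.$$
For large enough $\lambda$, the instance has fewer than $n$ nodes, and we pad it to $n$.

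Since $\log N=O(\nu)$, Lemma 5 gives $|\Pi|=O(s2^s\log\log n)$. The width is therefore $O(s^{c}\,2^s\log\log n)$ for an absolute constant $c$. The optimum is at most $K^3$ if the formula is satisfiable, and at least $(2s+1)K^3$ otherwise.

Run the algorithm on each instance, stopping it at its polynomial time bound. Accept if, for some $s$, it returns a feasible solution of cost at most $2sK^3$. An unsatisfiable formula is never accepted.

For a satisfiable formula, put $x=\tau(n)/\log\log n$ and consider $s=\lceil(1-\varepsilon/2)\log x\rceil$, which is at most $\log\nu$. As $x\to\infty$, we have $s^c2^s=o(x)$, so the width is at most $\tau(n)$. The promised ratio is at most $2s$, and we accept.

The total time is $2^{O(\delta\nu)}$, with an implied constant independent of $\delta$. For small $\delta$, this contradicts ETH. ◀

## 4 A Matching Algorithm for TBDBT-DAGs

We first show that a small pool of nodes can stand in for all the nodes behind a separator. We then use such pools to solve uncapacitated instances, and finally restore the capacities.

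Throughout, $s\ge2$ is an integer and $E=2^{8(t+1)/2^s}$. We may assume $s\le t+4$, since $E\le2$ already holds at that value. Bodlaender's algorithm [6] finds a tree-decomposition of optimal width in time $2^{O(t^3)}n$. We take it to be rooted and binary, with $O(n)$ pieces.

### 4.1 Domination by Few Nodes

▶ **Definition 9** (Domination). Let $\delta_1,\dots,\delta_\kappa$ be functions from a set $X$ to $\mathbb R\cup\{\infty\}$. A set $Y\subseteq X$ *dominates* $x$ if for every $i$ some $y\in Y$ has $\delta_i(y)\le\delta_i(x)$. ◀

▶ **Lemma 10.** *Let $|X|\le n$ and $\kappa\le2(t+1)$, and put $\Gamma=2^{4(t+1)+s+3E}$. In polynomial time we can find a pool of at most $s(1+\Gamma\ln n)$ elements such that every $x\in X$ is dominated by a set of at most $s$ elements of the pool.*

**Proof.** We show that any nonempty $X_0\subseteq X$ contains at most $s$ elements that together dominate at least a $1/\Gamma$ fraction of $X_0$. The lemma follows by removing the dominated elements and repeating.

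Start with $J_0=[\kappa]$, and perform the following step for $j=0,\dots,s-3$. For independent uniform $x,y\in X_j$, let $J(x,y)=\{i\in J_j:\delta_i(y)\le\delta_i(x)\}$. By symmetry, $|J(x,y)|\ge|J_j|/2$ with probability at least $1/2$. So there are an element $y_j$ and a set $J$ with $|J|\ge|J_j|/2$ such that
$$X_{j+1}=\{x\in X_j:J(x,y_j)=J\}$$
has size at least $2^{-|J_j|-1}|X_j|$. Put $J_{j+1}=J_j\setminus J$.

After these steps, $|X_{s-2}|\ge2^{-2\kappa-s}|X_0|$. The chosen elements dominate all of $X_{s-2}$ on the indices outside $J_{s-2}$. The number $\kappa'$ of remaining indices is at most $\kappa/2^{s-2}$, so $2^{\kappa'}\le E$.

By the Erdős–Szekeres theorem [7], a sequence of length $l^2+1$ has a weakly monotone subsequence of length $l+1$. Applying this $\kappa'$ times, every sequence of $L=2^{2^{\kappa'}}+1$ elements has a subsequence of length three that is monotone in each remaining function. On the remaining indices, its middle element is dominated by the other two.

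Apply this to $L$ independent uniform elements of $X_{s-2}$. By the union bound, a uniform element is dominated on $J_{s-2}$ by an independent uniform pair with probability at least $1/\binom L3\ge2^{-3E}$. Some pair attains this fraction, and we add it to $y_0,\dots,y_{s-3}$.

Each $y_j$ is found by trying all elements and grouping the $x$ by $J(x,y_j)$. The pair is found by exhaustive search. ◀

### 4.2 Uncapacitated Instances

Fix a set $A'$ of clients. A *cover* is a set of nodes meeting $\mathtt{Att}(a)$ for every $a\in A'$. We begin with the case of a small optimum.

▶ **Lemma 11.** *Given $k\ge1$, in time $(kt\Gamma\log n)^{O(sk)}n^{O(1)}$ we can either find a cover of size at most $2sk$ or correctly report that no cover of size at most $k$ exists.*

**Proof.** We maintain a set of *marked* pieces that contains the root and is closed under lowest common ancestors. Initially only the root is marked. The components of the unmarked part of the tree are called *regions*. By closure, each region $Q$ is adjacent to at most two marked pieces. Let $\partial Q$ be their union.

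Let $V_0$ be the union of all marked pieces, and let $V(Q)$ be the set of nodes that occur in $Q$ but not in $V_0$. These sets partition the nodes. Every path that starts outside $V(Q)$ and ends inside it meets $\partial Q$.

Apply Lemma 10 to each $V(Q)$, with the functions $\mathrm{dist}(v,\cdot)$ for $v\in\partial Q$. Let $\mathcal K$ be the union of $V_0$ and all the pools. A round consists of three steps, the first two by exhaustive search.

1. Find $X\subseteq\mathcal K$ with $|X|\le sk$ such that the clients missed by $X$ lie in the sets $V(Q)$ of at most $k$ regions.
2. Look for $Y\subseteq\mathcal K$ with $|Y|\le sk$ that covers all clients missed by $X$. If there is one, return $X\cup Y$.
3. Otherwise, mark a centroid of each region that contains a client missed by $X$, and restore closure. This marks at most $2k$ new pieces.

Suppose $U$ is a cover with $|U|\le k$. Form $U'\subseteq\mathcal K$ by keeping $U\cap V_0$ and replacing each $u\in U\cap V(Q)$ with at most $s$ pool nodes that dominate it.

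Let $u\in\mathtt{Att}(a)\cap V(Q)$ be such a node, with $a\notin V(Q)$. A shortest path from $a$ to $u$ passes through some $v\in\partial Q$. One of the replacements $y$ has $\mathrm{dist}(v,y)\le\mathrm{dist}(v,u)$, so $y\in\mathtt{Att}(a)$. Thus every client missed by $U'$ lies in a set $V(Q)$ that meets $U$.

In particular, $U'$ is a valid choice in Step 1. If Step 2 fails, then some client is missed by both $X$ and $U'$. Its set $V(Q)$ contains a node of $U$, and Step 3 splits $Q$ into regions of at most half its size. This can happen $O(\log n)$ times to each node of $U$ before that node enters $V_0$.

The algorithm therefore succeeds within $O(k\log n)$ rounds. We report failure if it exceeds this bound or if Step 1 fails. There are always $O(k^2\log n)$ marked pieces and regions, so $|\mathcal K|=(kt\Gamma\log n)^{O(1)}$. The time bound follows. ◀

▶ **Lemma 12.** *For fixed $\varepsilon>0$, a cover within a factor $2s+\varepsilon$ of the smallest can be found in time $2^{O(t^4E)}n^{O(1)}$.*

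**Proof.** Let $k^*$ be the least size of a cover. The pieces meeting $\mathtt{Att}(a)$ form a subtree. The standard bottom-up greedy algorithm for subtrees finds pieces that meet all these subtrees, together with equally many pairwise disjoint subtrees. The clients of disjoint subtrees have disjoint sets $\mathtt{Att}(a)$. So the union $S_0$ of the chosen pieces is a cover with $|S_0|\le(t+1)k^*$.

Let $\Lambda=\lceil(t+1)^2/\varepsilon\rceil$, and charge each node of $S_0$ to the topmost piece containing it. Working upwards, select a piece whenever the remaining part of its subtree carries at least $\Lambda$ charges, and cut that part off. The union $S_1$ of the selected pieces has size at most $(t+1)|S_0|/\Lambda\le\varepsilon k^*$. Each connected component left after deleting $S_1$ contains fewer than $\Lambda$ nodes of $S_0$.

For each client missed by $S_1$, the set $\mathtt{Att}(a)$ lies in one such component. Group these clients by component. Every group has optimum at most $\Lambda$, and the optima sum to at most $k^*$. For each group, run Lemma 11 with $k=1,2,\dots$ until it succeeds. Together with $S_1$, the results form a cover of size at most $(2s+\varepsilon)k^*$.

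Since $sk=O(t^3)$, the time is $2^{O(t^3(t+E))}(\log n)^{O(t^3)}n^{O(1)}$. Finally, $(\log n)^x\le O(n)\,x^{2x}$ for $x\ge1$, as one sees by comparing $x$ with $\sqrt{\log n}$. ◀

### 4.3 Restoring the Capacities

This step adapts the red nodes, brown nodes and special roots of [2]. Our version is measured against OPT, because Lemma 12 is not an LP rounding.

A *fractional assignment* to a set $R$ gives values $x(a,u)\ge0$ for $u\in R\cap\mathtt{Att}(a)$. It must satisfy $\sum_u x(a,u)\le1$ for each client, and the load $\sum_a r(a)x(a,u)$ of each node must be at most $W$. Call $R$ *saturable* if all its loads can equal $W$ simultaneously. Using maximum flows, find a maximal saturable set $R$. Since $W|R|\le\sum_a r(a)$, we have $|R|\le\mathrm{OPT}$.

▶ **Lemma 13.** *Let $S$ be disjoint from $R$, and let $A_0$ be the set of clients attachable to no node of $S$. If a fractional assignment to $R$ serves all of $A_0$ fully, then a solution of cost at most $2|R|+|S|$ can be found in polynomial time.*

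**Proof.** Augment the assignment to a maximum flow, which saturates $R$. Augmenting paths never reduce the amount served for any client. So the following nonnegative system is feasible: each load equals $W$, and each client's variables sum to 1, where the clients outside $A_0$ have an extra slack variable.

Take a vertex solution. It has at most one positive variable per equation, so at most $|R|$ clients have more than one. Serve these clients on their own nodes.

Every other client is either wholly assigned to a node of $R$ or wholly unassigned. In the latter case it lies outside $A_0$, and we send it to an attachable node of $S$. No $u\in S$ reaches load $W$, since otherwise $R\cup\{u\}$ would be saturable. ◀

▶ **Lemma 14.** *On a TBDBT-DAG, a set $S$ as in Lemma 13 with $|S|\le(2s+d+4)\,\mathrm{OPT}$ can be found in time $2^{O(t^4E)}n^{O(1)}$.*

**Proof.** We take $S=S_1\cup S_2\cup S_3$, as follows.

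Let $S_1$ consist of the nodes outside $R$ that are out-neighbors of a node of $R$, or in-neighbors of one within its component. Then $|S_1|\le(d+1)|R|$.

Let $S_2$ be the cover given by Lemma 12, with $\varepsilon=1$, for the clients attachable to no node of $R$. We may delete its nodes in $R$. Then $|S_2|\le(2s+1)\,\mathrm{OPT}$.

A client whose own node is in $R$ can be served there, and no other client uses that node. It remains to handle the set $U$ of clients $a\notin R$ for which $\mathtt{Att}(a)$ meets $R$ but not $S_1$.

For $a\in U$, follow a shortest path to an attachable node of $R$. Let $\rho(a)$ be the node just before the path first enters $R$. Since $\rho(a)\notin S_1$, the entering edge is a link edge. Let $G_{\rho(a)}$ consist of the component of $\rho(a)$ and all components below it. That link edge is the only edge between $G_{\rho(a)}$ and the rest of the graph.

We claim that if $a,a'\in U$ are attachable to the same node $u\notin R$, then $\rho(a)=\rho(a')$. A shortest path from $a$ to $u$ avoids $R$, because it could leave $R$ only through $S_1$. Hence $u\in G_{\rho(a)}$, and likewise $u\in G_{\rho(a')}$. So the two subgraphs are nested.

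Suppose $G_{\rho(a)}\subsetneq G_{\rho(a')}$. As $a'$ reaches $u$, it lies in $G_{\rho(a)}$. Its chosen path to $\rho(a')$ avoids $R$, yet it must use the link edge at $\rho(a)$, whose head is in $R$. This contradiction proves the claim.

Now minimize $\sum_\rho y_\rho$ over $y\ge0$ and fractional assignments $x$ of $U$ to $R$, subject to
$$y_{\rho(a)}+\sum_u x(a,u)=1\qquad(a\in U).$$
The value is at most OPT. To see this, take an optimal placement and set $y_\rho=1$ whenever it serves some client with $\rho(a)=\rho$ outside $R$. By the claim, distinct nodes $\rho$ are charged to distinct replicas. The clients of the other nodes $\rho$ keep their assignments.

Let $(x^*,y^*)$ be optimal. Fix the variables with $y^*_\rho=1$. For the other clients, substitute
$$x(a,u)=x^*(a,u)\,\frac{1-y_{\rho(a)}}{1-y^*_{\rho(a)}}.$$
The resulting LP in $y$ has only the $|R|$ load constraints and the bounds $0\le y\le1$. An optimal vertex therefore has at most $|R|$ fractional coordinates.

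Let $S_3$ consist of the nodes $\rho$ with $y_\rho>0$. Then $|S_3|\le\mathrm{OPT}+|R|$, and each $a\in U$ with $\rho(a)\notin S_3$ is fully assigned to $R$. Adding the three bounds proves the lemma. ◀

### 4.4 TBDBT-DAGs: Tight Approximation Ratios

Lemmas 12, 13 and 14 together prove the following theorem.

▶ **Theorem 15.** *Fix $\varepsilon>0$. For any integer $s\ge2$, the following ratios are achievable in time $2^{O(t^4\cdot2^{8(t+1)/2^s})}n^{O(1)}$: ratio $2s+\varepsilon$ on uncapacitated instances on DAGs of tree-width $t$, and ratio $2s+d+6$ on all instances on TBDBT-DAGs of degree bound $d$ and tree-width $t$.*

For $s=2$, the first ratio matches Theorem 7. We conclude by comparing the second with Theorem 8.

▶ **Corollary 16.** *The upper bounds below hold on TBDBT-DAGs. The lower bounds assume ETH and hold on plain instances.*

1. *For $t\le(\log n)^{1/5}$, ratio $2\max\{0,\log(t/\log\log n)\}+d+O(1)$ is achievable in polynomial time. No constant ratio is achievable in polynomial time under a tree-width bound $\omega(\log\log n)$.*
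2. *Fix $0<\gamma<1$ and $0<\varepsilon<1$. In time $2^{2^{t^\gamma}}n^{O(1)}$, ratio $2(1-\gamma)\log t+d+O(1)$ is achievable, and ratio $(2-\varepsilon)(1-\gamma)\log t+O(1)$ is not.*
3. *Ratio $d+10$ is achievable in time $2^{2^{O(t)}}n^{O(1)}$. No constant ratio is achievable in time $2^{2^{o(t)}}n^{O(1)}$.*

**Proof.** For (1), take the least $s\ge2$ with $8(t+1)/2^s\le\frac15\log\log n$. Then $t^4E\le\log n$. The lower bound is Theorem 8, with the tree-width bound capped at $\log n$.

For (2), take the least $s\ge2$ with $8(t+1)/2^s\le t^\gamma/2$. For the lower bound, put $\tau(n)=(\log\log n)^{1/\gamma}$. The stated time is polynomial for $t\le\tau(n)$, and $\tau(n)/\log\log n=\tau(n)^{1-\gamma}$. Apply Theorem 8 with $\varepsilon/2$.

For (3), take $s=2$. For the lower bound, suppose the time is $f(t)\,n^{O(1)}$ with $f(t)=2^{2^{o(t)}}$. Let $\tau(n)$ be the largest integer at most $\log n$ such that $f(t)\le n$ for all $t\le\tau(n)$. Then $\tau(n)/\log\log n\to\infty$, and Theorem 8 applies. ◀
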